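# Symbolic Control of Networked Systems for All Delay Bounds: A Linear Jitter Threshold and an Undecidability Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networked control systems whose zero-order hold applies the newest command received, and ask what remains controllable as the delay bounds grow. The plant is a finite non-blocking system with $n$ states whose state is measured. The specification constrains the set of states visited infinitely often; every $\omega$-regular specification has this form after a product with an automaton. We prove that if a causal controller exists for one network whose actuation delay varies by at least $2n-2$ sampling periods, then a controller exists for every network. This threshold is optimal to within two periods. For monotone specifications, which cover safety, reachability and Büchi objectives, the optimal threshold is exactly $n-1$. For parity specifications, deciding whether every network admits a controller is polynomial-time equivalent to solving a parity game, and one look-up table with a timer then serves all networks. For constant delays, the corresponding threshold is known to be exponential and the problem EXPTIME-complete. The timer must be set from a known delay bound. We prove that it is undecidable whether a single state-feedback controller works for all bounds, even with three priorities and even when every network has a controller of its own.

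## 1. Introduction

In a networked control system (NCS), measurements and commands are delayed, reordered and occasionally lost. A common actuator design copes with this by message rejection: its zero-order hold (ZOH) applies the newest command that has arrived and ignores older ones [CWHN09]. Zamani, Mazo, Khaled and Abate [ZMKA18] constructed symbolic models of such systems from a symbolic model of the plant and four delay bounds, so that controllers can be synthesized for temporal logic specifications.

Two difficulties remain in that construction. Its size is exponential in the delay bounds. Also, its states contain information that a controller does not have, including the delays of packets still in transit. To refine controllers, [ZMKA18, Section 6.2] therefore adds buffers that prolong every delay to its maximum. Synthesis with partial information is left for future work.

Constant delays are by now well understood. Chen et al. [CFL+21] solved safety games under a given delay. Building on [KZ16], Fränzle, Kröger, Winter and Zimmermann [FKWZ25] proved that deciding whether a parity game can be won under every constant delay is EXPTIME-complete. They also showed that the delay beyond which the answer stops changing can be exponential.

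In this article we keep the ZOH without a buffer and ask two questions.

1. When does every network admit a controller, and how much delay variation (*jitter*) must be tolerated to guarantee this?
2. When does one controller work for every network?

To the best of our knowledge, neither question has been studied for this architecture. The first is much easier than for constant delays. For a finite plant with $n$ measured states, tolerating a jitter of $2n-2$ at any one latency implies that every network admits a controller (Theorem 4.2). Beyond this threshold, the following do not enlarge the set of enforceable specifications:

- acknowledgements from the actuator;
- faster measurements;
- keeping several different commands in transit.

For parity specifications, synthesis reduces to a parity game of polynomial size that does not involve the delay bounds (Theorem 5.1). For grid abstractions of a fixed contracting plant and a fixed specification automaton, the threshold is logarithmic in the grid resolution (Corollary 4.3). The examples in Section 6 show that the bounds in terms of $n$ are essentially sharp.

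The second question differs from the first only in the order of two quantifiers, but it is undecidable (Theorem 5.3).

## 2. Notations and Basic Concepts

### 2.1. Notations

We write $\mathbb N_0$ for the nonnegative integers and $\Vert\cdot\Vert$ for the infinity norm. Time intervals are sets of integers. For words, $w'\sqsubseteq w$ means that $w'$ is obtained from $w$ by deleting letters. The set of elements that occur infinitely often in a sequence $\xi$ is $\mathrm{Inf}(\xi)$.

### 2.2. Systems and specifications

A *system* $S$ consists of a finite state set $X$ with $n=|X|\ge2$, a finite input set $U$, nonempty successor sets $\mathbf{Post}_u(x)\subseteq X$, an initial state $x_0$, and an initial input $u^\circ$. Other initial pairs $(x_0,u^\circ)$ can be treated one at a time.

A *$u$-path* is a sequence $z_0\cdots z_r$ with $r\geq0$ and $z_{j+1}\in\mathbf{Post}_u(z_j)$. Its length is $r$. A *$(u,v)$-path* is a $u$-path followed by a $v$-path of positive length. We denote by $\ell\le n$ the largest number of states on a $u$-path without repeated states, over all $u\in U$.

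**Definition 2.1.** A *specification* is a family $\mathcal F\subseteq2^X$. A trajectory $\xi$ satisfies it if $\mathrm{Inf}(\xi)\in\mathcal F$. The specification is *monotone* if $\mathcal F$ is closed under supersets. It is a *parity* specification if, for some priorities $\Omega:X\to\{1,\dots,d\}$, it consists of the sets whose largest priority is even.

Visiting each of several sets infinitely often is a monotone specification. Safety and reachability become monotone once the unsafe or target states are made absorbing. The robot task in [ZMKA18, Section 8] is therefore covered by the monotone case.

An LTL formula, or any $\omega$-regular property, becomes a parity specification on the product of $S$ with a deterministic parity automaton. In that case $n$ and $\ell$ refer to the product.

## 3. Models of Networked Control Systems

### 3.1. The network

We use the model of [ZMKA18, Section 4]. A *network* is given by integer bounds $0\le N^{\rm sc}_{\min}\le N^{\rm sc}_{\max}$ on the sensor-to-controller delay and $0\le N^{\rm ca}_{\min}\le N^{\rm ca}_{\max}$ on the controller-to-actuator delay. Its *latency* and *jitter* are
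$$L:=N^{\rm ca}_{\min},\qquad J:=N^{\rm ca}_{\max}-N^{\rm ca}_{\min}.$$

At time $k\in\mathbb N_0$ the sensor sends the time-stamped state $x_k$. The controller sends *packet* $k$, which carries a command $u_k$ and arrives at time $k+N_k$, where $L\le N_k\le L+J$. Packets with negative index carry $u^\circ$ and have delay $L+J$; we do not distinguish among them. The plant evolves by
$$x_{t+1}\in\mathbf{Post}_{u_{p(t)}}(x_t),\qquad p(t):=\max\{k\mid k+N_k\le t\}.$$
We call $p$ the *pointer*. It satisfies
$$p\text{ is nondecreasing},\qquad t-L-J\le p(t)\le t-L.\tag{3.1}$$

Conversely, every sequence satisfying (3.1) is a pointer. Indeed, for $k\ge0$ put $N_k:=\min\{t\mid p(t)\ge k\}-k$. Then $L\le N_k\le L+J$, and $k+N_k\le t$ holds exactly when $k\le p(t)$.

### 3.2. Information available to the controller

We consider three classes of controllers, with arbitrary memory.

- A *measurement controller* computes $u_t$ from the measurements received by time $t$. These include $x_0,\dots,x_{t-N^{\rm sc}_{\max}}$.
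- A *causal controller* computes $u_t$ from $x_0,\dots,x_t$ and $p(0),\dots,p(t-1)$. It thus has instantaneous measurements and acknowledgements.
- An *informed controller* computes $u_t$ from $x_0,\dots,x_t$ and $N_0,\dots,N_{t-1}$. It also knows when the packets in transit will arrive.

Once the sensor delays are fixed, each class is contained in the next. A controller that reads the full state of the symbolic model $\mathcal L(S,N^{\rm sc}_{\min},N^{\rm sc}_{\max},N^{\rm ca}_{\min},N^{\rm ca}_{\max})$ of [ZMKA18] is informed.

A network *admits* a controller if all closed-loop trajectories satisfy the specification, for all permitted delays and all choices of successors.

## 4. A Symbolic Model Independent of the Delays

We compare all networks with one game. In this game the controller issues a new command only after the previous one has taken effect, and the environment decides how long that takes.

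**Definition 4.1.** The *hold game* is played as follows. Put $v_0:=u^\circ$. The environment opens with a $v_0$-path of positive length from $x_0$. In round $i=0,1,\dots$, the controller announces an input $v_{i+1}$, and the environment extends the current path by a $(v_i,v_{i+1})$-path. The controller wins if the resulting infinite path satisfies the specification.

The following is our main result.

**Theorem 4.2.** *Consider a system with $n$ states and a specification $\mathcal F$. Let $B:=n-1$ if $\mathcal F$ is monotone, and $B:=2n-2$ otherwise. The following are equivalent.*

1. *Some network with jitter at least $B$ admits a causal controller.*
2. *Some network with jitter at least $4\ell-3$ admits an informed controller.*
3. *The controller has a winning strategy in the hold game.*
4. *Every network admits a measurement controller.*

Proofs for Sections 4 and 5 are collected in the Appendix. The main step is from 1 to 3. We run the given controller on a shortened copy of the play, obtained by erasing loops as they appear, so that no command is needed for longer than the jitter allows. One state is protected from erasure at each step. This ensures that the copy and the play have the same recurrent states.

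Condition 2 concerns the models of [ZMKA18] directly. If synthesis succeeds on one of them with $J\ge4\ell-3$, then a controller exists that needs neither an actuator buffer nor the hidden part of the state. The number $\ell$ can be much smaller than $n$.

**Corollary 4.3.** *Let $D\subset\mathbb R^m$ be compact with diameter $R$, and let each $f_u:D\to D$ be a contraction with ratio $\lambda\in(0,1)$. Let $0<\eta\le R$. Suppose that a symbolic model has its states in $D\cap\eta\mathbb Z^m$, and that $x'\in\mathbf{Post}_u(x)$ implies $\Vert x'-f_u(x)\Vert\le\gamma\eta$. Then its product with any $q$-state automaton satisfies*
$$\ell\le\Big\lceil\frac{\log(R/\eta)}{\log(1/\lambda)}\Big\rceil+q\Big(3+\frac{2\gamma}{1-\lambda}\Big)^m .$$
*Hence, with all data except $\eta$ fixed, the threshold in condition 2 is $O(\log(1/\eta))$.*

## 5. Symbolic Controller Synthesis and Refinement

### 5.1. Synthesis with a known bound

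**Theorem 5.1.** *Consider a parity specification with $d$ priorities.*

**(a)** *The conditions of Theorem 4.2 can be decided by solving a parity game with $O(n|U|(|U|+d))$ vertices, constructed in polynomial time. Conversely, solving parity games reduces in polynomial time to deciding these conditions.*

**(b)** *If the conditions hold, the game yields a table $c:X\times U\to U$ with the following property. Let $0=\theta_0<r_0\le\theta_1<r_1\le\cdots$ be any integers. Suppose that $v_i$ is applied during $[\theta_i,\theta_{i+1})$, where $v_0=u^\circ$ and $v_{i+1}=c(x_{r_i},v_i)$. Then the trajectory satisfies the specification.*

**(c)** *For such a table and any network, put $T:=N^{\rm sc}_{\max}+N^{\rm ca}_{\max}+1$. The following controller enforces the specification. It stores an input $v$, initially $u^\circ$, and sends it at every step. At each positive multiple of $T$, it first replaces $v$ by $c(\hat x,v)$, where $\hat x$ is the newest measurement received.*

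The decision problem is thus solvable in quasi-polynomial time [CJK+17], and in polynomial time for fixed $d$. In comparison, the state of the model in [ZMKA18] stores $N^{\rm sc}_{\max}$ plant states, $N^{\rm ca}_{\max}$ commands and all their delays. In part (c), the network affects only the period of a timer.

**Remark 5.2.** If $S$ is a product with an automaton, the controller can compute the automaton state at time $t-N^{\rm sc}_{\max}$ from the measurements and use the product state at that time as $\hat x$. If $S$ abstracts a concrete plant through a feedback refinement relation [RWR17], the quantized concrete trajectories are trajectories of $S$. The same table then controls the concrete plant.

### 5.2. Synthesis without a known bound

By Theorem 5.1(b), no delay bound is needed if the actuator acknowledges its commands. By part (c), no acknowledgement is needed if a bound is known. We now remove both.

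Call a controller $u_t=C(x_0,\dots,x_t)$ *universal* if it enforces the specification on every network with zero sensor delay. Such a controller sees the state exactly and at once. It knows that the actuation delays are bounded, but it does not know the bound.

**Theorem 5.3.** *It is undecidable whether a given system, with a parity specification with priorities in $\{1,2,3\}$, has a universal controller. This remains true on instances for which every network admits a measurement controller.*

The reduction is from lossy channel systems. Commands that might still be in transit play the role of the channel contents. The controller cannot tell a prompt network from one that is replaying its old commands, and the plant forces it to guard against both.

## 6. Examples

The sensor delay is zero throughout this section.

**Example 6.1 (the threshold $n-1$ is exact).** Let $X=\{1,\dots,n\}$ and $x_0=1$. Input $a=u^\circ$ moves $j$ to $\min\{j+1,n\}$, and input $b$ leaves the state unchanged. The specification is to avoid the absorbing state $n$, which is monotone.

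For $L=0$ and $J=n-2$, sending $b$ forever succeeds, because $a$ is applied at most $J$ times. The hold game is lost in the opening.

**Example 6.2 (the threshold $2n-2$ cannot be lowered to $2n-5$).** Let $m\ge3$, $X=\{0,\dots,m\}$, $x_0=0$ and $u^\circ=b$, so that $n=m+1$. Input $a$ maps $j$ to $j+1$ for $j<m$, and $m$ to $1$. Input $b$ maps $0$ and $m-1$ to $0$, and every other state to $1$. State $0$ has priority $1$, state $m$ has priority $3$, and all others have priority $2$.

The environment wins the hold game. It ends each $b$-move at $0$. It answers each announcement of $a$ by passing through $m$ and stopping at $m-1$. The play then either visits $m$ infinitely often or eventually stays at $0$.

Now let $L=0$ and $J=2m-3=2n-5$. Let the controller send $a$ at state $0$ and $b$ elsewhere. The plant cannot stay at $0$ forever. If it leaves $0$ in step $t$, packet $t$ is the last one carrying $a$ in this excursion. So $a$ is applied $s\le J+1=2m-2$ times, and then $b$ is applied.

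- If $s=m-1$, the plant returns to $0$ without having visited $m$.
- Otherwise $b$ is first applied at a state other than $0$ and $m-1$, and the plant stays at $1$ from then on.

Thus the largest recurrent priority is always $2$.

This plant is also controllable under every constant delay: send $a$ once and then $b$ forever. Buffers can therefore make the difference between all networks being controllable and all networks with large jitter being uncontrollable.

**Example 6.3 (below the threshold, exponential latencies matter).** We adapt a construction of Klein and Zimmermann [KZ16] to jitter. Fix $J\ge0$ and $k\ge2$. Let $U=\{0,\dots,k\}$ and $u^\circ=0$.

The plant stays at $x_0$ under input $0$. Under any other input it moves nondeterministically to one of the states $y_0,\dots,y_k$, each of which has a self-loop for every input. An absorbing error state is reachable as follows.

- From $y_j$, $j\ge1$, it is reached by guessing and reading a factor in $j\{0,\dots,j-1\}^+j$. This takes two further states.
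- From $y_0$, it is reached by guessing and reading $2J+2$ consecutive zeros or $2J+2$ consecutive nonzero letters. This takes $4J+2$ further states.

A failed guess returns to the state $y_j$ it came from. In total $n=3k+4J+5$. The specification is to leave $x_0$ and never reach the error state, which is monotone.

*Jitter $J$ is tolerated if $L\le2^k(J+1)$.* Let $z_h-1$ be the exponent of $2$ in $h$, for $1\le h<2^k$. Between two equal entries $z_h$ there is always a larger one. The controller sends
$$z_1,0,z_2,0,\dots,z_{2^k-1},0,\ i,0,i,0,\dots,$$
repeating each symbol $J+1$ times. By (3.1), each symbol is applied between $1$ and $2J+1$ times. The controller sees the chosen $y_j$ by time $L+J+1\le2(2^k-1)(J+1)$, so it can choose a nonzero $i\ne j$ in time. The error state is never reached.

*No controller exists if $L\ge2^{k+1}(2J+1)$.* Use the constant delay $L$. The controller must send a nonzero command at some time. The $L$ commands after the first such one are determined before $y_j$ is chosen. If they contain $2J+2$ consecutive zeros or $2J+2$ consecutive nonzero letters, choose $y_0$.

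Otherwise they contain at least $2^k$ maximal nonzero runs. Consider the word formed by the maxima of these runs. A word of length $2^k$ over $\{1,\dots,k\}$ has two equal letters $j$ with only smaller letters between them. To see this, note that either $k$ occurs twice or some factor of length $2^{k-1}$ avoids $k$, and use induction. The commands therefore contain a factor in $j\{0,\dots,j-1\}^+j$, and we choose $y_j$.

For $k=J$, the jitter is about $n/7$ and the largest tolerable latency is finite and $2^{\Omega(n)}$. At jitter $n-1$, latency is irrelevant by Theorem 4.2.

## 7. Relationship to Adjacent Work

The closest results are those of [FKWZ25] on constant delays, which correspond to a buffered actuator. In that model the controller also chooses the initial queue of commands. For parity conditions, their Theorem 4.7 gives EXPTIME-completeness and matching exponential bounds for the decisive delay. Chen et al. [CFL+21] also treat reordering and bounded loss, by reducing them to a constant delay. Example 6.2 shows that this reduction fails for the ZOH considered here. For this ZOH, Theorems 4.2 and 5.1 replace the exponential threshold by a linear one, and the EXPTIME-complete problem by a parity game.

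Borri, Pola and Di Benedetto [BPD19] use a loop with one command in transit at a time. The hold game is essentially that loop with its delay bounds removed. In [ZMKA18, Section 9] this architecture is contrasted with periodic transmission. Theorem 4.2 shows that, above the threshold, periodic transmission enforces nothing beyond what the hold game does.

Summarizing an unbounded number of steps in one move also appears in asynchronous synthesis [BNS18]. Summarizing a path by its largest priority is standard and is used in [KZ16]. Our choice of the protected state follows the latest appearance record of Gurevich and Harrington [GH82].

In supervisory control, [LYS+22] synthesizes safe supervisors for a given bound on the control delay, and [ZCGW16] tests given distributed supervisors for robustness to unbounded delays. Tripakis [Tri04] proved that decentralized control with unbounded communication delay is undecidable. Theorem 5.3 needs only one controller with perfect state measurement, and only delays that are bounded along each run.

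## 8. Discussion and Conclusions

For a finite plant with measured state and an unbuffered ZOH, a jitter linear in the number of states is as harmful as any larger delay. The specifications that survive it are exactly those that can be enforced by issuing one command at a time. They are efficiently synthesizable, in the parity case, if a delay bound or acknowledgements are available. With neither, synthesis is undecidable.

Three matters are not settled here.

1. The optimal threshold for general specifications is one of $2n-4$, $2n-3$ and $2n-2$, and we do not know which.
2. We do not treat output feedback.
3. Our impossibility statements concern the symbolic model. A concrete plant may be controllable when its abstraction is not.

## References

[AJ96] P. A. Abdulla and B. Jonsson. Undecidable verification problems for programs with unreliable channels. *Information and Computation*, 130(1):71–90, 1996.

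[BNS18] S. Bansal, K. S. Namjoshi, and Y. Sa'ar. Synthesis of asynchronous reactive programs from temporal specifications. In *CAV*, 2018.

[BPD19] A. Borri, G. Pola, and M. D. Di Benedetto. Design of symbolic controllers for networked control systems. *IEEE Trans. Automatic Control*, 64(3), 2019. arXiv:1404.0237.

[CFL+21] M. Chen, M. Fränzle, Y. Li, P. N. Mosaad, and N. Zhan. Indecision and delays are the parents of failure: taming them algorithmically by synthesizing delay-resilient control. *Acta Informatica*, 58, 2021.

[CJK+17] C. S. Calude, S. Jain, B. Khoussainov, W. Li, and F. Stephan. Deciding parity games in quasipolynomial time. In *STOC*, 2017.

[CWHN09] M. B. G. Cloosterman, N. van de Wouw, W. P. M. H. Heemels, and H. Nijmeijer. Stability of networked control systems with uncertain time-varying delays. *IEEE Trans. Automatic Control*, 54(7):1575–1580, 2009.

[EJ91] E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *FOCS*, 1991.

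[FKWZ25] M. Fränzle, P. Kröger, S. Winter, and M. Zimmermann. On the existence of reactive strategies resilient to delay. *Logical Methods in Computer Science*, 21(1):24:1–24:27, 2025.

[GH82] Y. Gurevich and L. Harrington. Trees, automata, and games. In *STOC*, 1982.

[KZ16] F. Klein and M. Zimmermann. How much lookahead is needed to win infinite games? *Logical Methods in Computer Science*, 12(3), 2016.

[LYS+22] Z. Liu, X. Yin, S. Shu, F. Lin, and S. Li. Online supervisory control of networked discrete event systems with control delays. *IEEE Trans. Automatic Control*, 67(5), 2022.

[RWR17] G. Reissig, A. Weber, and M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Trans. Automatic Control*, 62(4), 2017.

[Tri04] S. Tripakis. Decentralized control of discrete-event systems with bounded or unbounded delay communication. *IEEE Trans. Automatic Control*, 49(9), 2004.

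[ZCGW16] R. Zhang, K. Cai, Y. Gan, and W. M. Wonham. Distributed supervisory control of discrete-event systems with communication delay. *Discrete Event Dynamic Systems*, 26, 2016. arXiv:1207.5072.

[ZMKA18] M. Zamani, M. Mazo Jr., M. Khaled, and A. Abate. Symbolic abstractions of networked control systems. *IEEE Trans. Control of Network Systems*, 5(4), 2018. arXiv:1401.6396.

## Appendix

### A.1. Loop erasure

For a finite path $P$, let $\mathrm{LE}(P)$ be obtained by repeatedly deleting the edges between two occurrences of the same state, until no state is repeated. For a state $z$ on $P$, let $\mathrm{LE}_z(P)$ be obtained by cutting $P$ at the first occurrence of $z$ and applying $\mathrm{LE}$ to both pieces.

Both operations preserve the endpoints and the order of the surviving edges. Their results have at most $n-1$ and $2n-2$ edges, respectively. For a $u$-path, the bounds are $\ell-1$ and $2\ell-2$. The state $z$ occurs on $\mathrm{LE}_z(P)$, no later than its first position on $P$.

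Given a trajectory $\xi$ and a time $t$, order the states by their last occurrence in $\xi_0\cdots\xi_t$, earliest first. Unvisited states come before all others, in a fixed order. The *stalest* state of $P$ at time $t$ is the first state in this order that lies on $P$.

**Lemma A.1.** *Let $P_0,P_1,\dots$ be finite paths and let $t_i\to\infty$. Let $E$ be the set of states lying on infinitely many $P_i$. If $E\not\subseteq\mathrm{Inf}(\xi)$, then there is $z\in E\setminus\mathrm{Inf}(\xi)$ such that, for all large $i$, if $z$ lies on $P_i$ then it is the stalest state of $P_i$ at time $t_i$.*

*Proof.* Eventually the states outside $\mathrm{Inf}(\xi)$ have a fixed order and precede all states in $\mathrm{Inf}(\xi)$. Eventually $P_i$ contains only states of $E$. Take the first state of $E\setminus\mathrm{Inf}(\xi)$ in that order. ∎

### A.2. Proof of Theorem 4.2

Condition 4 implies conditions 1 and 2 by Section 3.2.

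**3 implies 4.** Put $T:=N^{\rm sc}_{\max}+N^{\rm ca}_{\max}+1$. The controller sends an input $v_i$ throughout $[iT,(i+1)T)$, with $v_0=u^\circ$. Let $\theta_0:=0$, and for $i\geq1$ let $\theta_i$ be the first time with $p(\theta_i)\ge iT$. Then $v_i$ is applied during $[\theta_i,\theta_{i+1})$, and $iT\le\theta_i\le iT+N^{\rm ca}_{\max}$. Consequently,
$$\theta_i<r_i\le\theta_{i+1}\qquad\text{whenever}\qquad (i+1)T-N^{\rm sc}_{\max}\le r_i\le(i+1)T.\tag{A.1}$$

Take $r_i:=(i+1)T-N^{\rm sc}_{\max}$. Then $x_0\cdots x_{r_0}$ is a legal opening, and $x_{r_i}\cdots x_{r_{i+1}}$ is a $(v_i,v_{i+1})$-path. At time $(i+1)T$ the controller knows $x_0,\dots,x_{r_i}$, so it can choose $v_{i+1}$ by the winning strategy. Every closed-loop trajectory is then a play consistent with that strategy.

**1 implies 3.** Let $C$ be a causal controller for latency $L$ and jitter $J\ge B$. We build a strategy in the hold game together with a virtual closed-loop run $(\xi,p)$ of $C$. Write $u_k$ for the commands of $C$ on this run, with $u_k=u^\circ$ for $k<0$.

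Before round $t$ we have constructed $\xi_0,\dots,\xi_t$ and $p(0),\dots,p(t-1)$. We also keep a *backlog* $P$, which is a path from $\xi_t$ to the current end of the play. Each edge of $P$ has a tag $k$ and is a transition under $u_k$. Initially $\xi_0=x_0$, and $P$ is the opening with all tags equal to $-L-1$. Round $t$ has three steps.

- **Announce** $v_{t+1}:=u_{t-L}$, which is determined by the virtual run so far. Thus $v_t=u_{t-L-1}$. Split the environment's answer as $AA'$, where $A$ is a $v_t$-path and $A'$ is a $v_{t+1}$-path of positive length. Tag the edges of $A$ with $t-L-1$ and those of $A'$ with $t-L$.
- **Reduce** $P_t:=PA$. If $\mathcal F$ is monotone, put $R_t:=\mathrm{LE}(P_t)$. Otherwise put $R_t:=\mathrm{LE}_z(P_t)$, where $z$ is the stalest state of $P_t$ at time $t$. In both cases $R_t$ has at most $B$ edges.
- **Execute** the first edge of $R_tA'$: its endpoint becomes $\xi_{t+1}$ and its tag becomes $p(t)$. The rest of $R_tA'$ is the new backlog.

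We check (3.1). Tags are nondecreasing along the backlog, and new tags are at least as large as old ones. Hence $p$ is nondecreasing. Clearly $p(t)\le t-L$.

An edge with tag $k$ is created in round $k+L$ or $k+L+1$, or in the opening if $k+L+1=0$. If it is executed after round $k+L$, it belongs to $R_{k+L+1}$, where at most $B-1$ edges precede it. Reduction never increases the number of preceding edges, and each execution lowers it by one. The edge is therefore executed by round $k+L+B$. This gives $p(t)\ge t-L-B\ge t-L-J$.

So $\xi$ is a closed-loop trajectory of $C$, and $\mathrm{Inf}(\xi)\in\mathcal F$. Let $\pi$ be the play. The edges of $\xi$ form a subsequence of the edges of $\pi$, so $\mathrm{Inf}(\xi)\subseteq\mathrm{Inf}(\pi)$. This finishes the monotone case.

In the general case we show equality. Every state of the answer in round $t$ lies on $P_t$ or $P_{t+1}$. Hence every state of $\mathrm{Inf}(\pi)$ lies on infinitely many $P_t$.

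Suppose $\mathrm{Inf}(\pi)\not\subseteq\mathrm{Inf}(\xi)$, and take $z$ from Lemma A.1. Choose a large $t$, later than every visit of $\xi$ to $z$, such that $z$ lies on $P_t$. Its first position $j$ on $P_t$ is positive, because $P_t$ starts at $\xi_t$. Since $z$ is protected, it lies on $P_{t+1}$ at a position at most $j-1$. Repeating this argument brings $z$ to position $0$, so $\xi$ visits $z$ again. This is a contradiction. Thus $\mathrm{Inf}(\pi)=\mathrm{Inf}(\xi)\in\mathcal F$.

**2 implies 3.** Let $C$ be an informed controller for latency $L$ and jitter $J\ge4\ell-3$. The previous construction revises arrival times after packets are sent, which is no longer allowed. We shorten each constant-input stretch separately instead.

Let $A_0'$ be the opening. Split the answer in round $i$ as $A_iA'_{i+1}$, where $A_i$ is a $v_i$-path and $A'_{i+1}$ is a $v_{i+1}$-path of positive length. Then $P_i:=A_i'A_i$ is a $v_i$-path of positive length, and the play is $\pi=P_0P_1\cdots$.

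Put $t_0:=0$ and $\xi_0:=x_0$. Before round $i$, the virtual trajectory is known up to time $t_i$. Put $k_i:=t_i-L$ and announce $v_{i+1}:=u_{k_i}$. The answer completes $P_i$.

Let $z$ be the stalest state of $P_i$ at time $t_i$. Keep the first edge of $P_i$, and apply $\mathrm{LE}_z$ to the rest, or $\mathrm{LE}$ if the rest does not contain $z$. The resulting $v_i$-path $R_i$ contains $z$ and has length $1\le|R_i|\le2\ell-1$. Append $R_i$ to $\xi$, and put $t_{i+1}:=t_i+|R_i|$.

If $k_i\ge0$, give packet $k_i$ the delay $L+|R_i|\le L+J$, so that it arrives at time $t_{i+1}$. Give all other packets the delay $L+J$. The delays of all packets before $k_i$ are fixed before round $i$, so $u_{k_i}$ is indeed determined when it is announced.

It remains to check that $v_i$ is applied during $[t_i,t_{i+1})$. Put $t_{-1}:=-1$ and $k_{-1}:=-1-L$. The packets $k_j\geq0$ with $j\ge i$ arrive no earlier than $t_{i+1}$. Any other packet with nonnegative index greater than $k_{i-1}$ arrives no earlier than
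$$k_{i-1}+1+L+J=t_{i-1}+1+J\ge t_{i-1}+4\ell-2\ge t_{i+1}.$$
If $k_{i-1}\ge0$, this packet arrives at $t_i$ and remains the newest one throughout the interval. Otherwise $u^\circ$ is applied. In both cases the input is $u_{k_{i-1}}=v_i$.

Hence $\mathrm{Inf}(\xi)\in\mathcal F$, and $\mathrm{Inf}(\xi)\subseteq\mathrm{Inf}(\pi)$ as before. If the inclusion were strict, Lemma A.1 would give a state outside $\mathrm{Inf}(\xi)$ that lies on infinitely many $R_i$. This is impossible, so the play is won. ∎

### A.3. Proof of Corollary 4.3

Let $e_u$ be the fixed point of $f_u$. Along a $u$-path, induction gives
$$\Vert z_j-e_u\Vert\le\lambda^jR+\frac{\gamma\eta}{1-\lambda}.$$
For $j\ge\lceil\log(R/\eta)/\log(1/\lambda)\rceil$, the state $z_j$ therefore lies within $(1+\gamma/(1-\lambda))\eta$ of $e_u$. This ball contains at most $(3+2\gamma/(1-\lambda))^m$ grid points. Each of them occurs at most $q$ times on a path of the product without repeated states. ∎

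### A.4. Proof of Theorem 5.1

Define a parity game in which the controller, player Even, owns the vertices $(x,u)\in X\times U$. The environment owns an initial vertex and all vertices $(x,u,v)$ and $[j,x,v]$, where $1\le j\le d$. The edges are as follows.

- The initial vertex leads to $(x,u^\circ)$ if some opening ends at $x$.
- The vertex $(x,u)$ leads to $(x,u,v)$ for every $v$.
- The vertex $(x,u,v)$ leads to $[j,x',v]$ if some $(u,v)$-path from $x$ to $x'$ has largest priority $j$.
- The vertex $[j,x',v]$ leads to $(x',v)$.

The vertex $[j,x',v]$ has priority $j$, and all other vertices have priority $0$. The edges are found in polynomial time by a graph search that records whether the input has switched and the largest priority seen.

Each play of the hold game projects to a play of this game with the same winner. Conversely, each play of this game lifts to the hold game by choosing a witness path for every edge. So the controller wins one game exactly when it wins the other. In that case it has a positional winning strategy [EJ91]. This is a map $c:X\times U\to U$, and it also wins the hold game.

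In part (b), the times $r_i$ divide the trajectory into a play consistent with $c$. In part (c), the measurement used at time $(i+1)T$ is $x_{r_i}$ for some $r_i$ in the range of (A.1), so (b) applies.

For the converse reduction in (a), take a parity game with priorities at least $2$ in which every vertex has a successor. For each vertex $a$, create a state $a$ with the priority of that vertex and a state $\bar a$ with priority $1$. The initial state is the initial vertex. The inputs are the edges of the game and one extra input $u^\circ$.

Every input moves $a$ to $\bar a$. If $a$ belongs to Odd, every input allows a move from $\bar a$ to any successor of $a$. If $a$ belongs to Even, the input $(a,b)$ moves $\bar a$ to $b$, and inputs that are not edges leaving $a$ keep the state at $\bar a$.

Suppose Even has a positional winning strategy $\sigma$. On any network, the controller cycles through the inputs $(a,\sigma(a))$ and sends each for $N^{\rm ca}_{\max}+1$ steps. The plant never stalls forever and follows $\sigma$, so the specification holds. If Odd wins, the environment follows Odd's strategy. Every resulting trajectory either stalls at priority $1$ or describes a play won by Odd. ∎

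### A.5. Proof of Theorem 5.3

**Lossy channel systems.** Such a system has finitely many control states and $r$ FIFO channels, whose alphabets $\Gamma_1,\dots,\Gamma_r$ we take to be disjoint. Put $\Gamma:=\bigcup_j\Gamma_j$. The channel contents form a word in $\Gamma_1^*\cdots\Gamma_r^*$. A rule $\delta$ changes the control state and either appends a letter to a channel, removes a specified letter from the head of a channel, or leaves the channels unchanged. Write $w\xrightarrow{\delta}w'$ for its effect without losses.

A *run* is an infinite sequence $(q_i,w_i)$, starting at the initial control state with $w_0$ empty, in which a rule $\delta_i$ leads from $q_i$ to $q_{i+1}$ and
$$w_i\sqsupseteq w_i'\xrightarrow{\delta_i}w_{i+1}$$
for some $w_i'$. Abdulla and Jonsson [AJ96] proved that it is undecidable whether some run visits a given control state $q_f$ infinitely often. Call such a run *recurrent*. We may assume that every control state has an outgoing rule, by adding rules that read a letter which is never written.

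**Programs.** Add two letters $\circ$ and $\#$, and let $h$ replace each $a\in\Gamma$ by $a\circ$. We use instructions $?a$ (read) and $!a$ (write). Put
$$K_j:=\Big(\sum_{a\in\Gamma_j}?a\ ?{\circ}\ !a\ !{\circ}\Big)^*.$$
The *program* of a rule is the regular expression $K_1\cdots K_r\ ?\#\ !\#$, modified as follows. If the rule removes $a$ from channel $j$, insert $?a\ ?\circ$ just before $K_j$. If it appends $a$ to channel $j$, insert $!a\ !\circ$ just after $K_j$.

Regard a program as a graph on its instruction occurrences, with an edge between two occurrences that can be consecutive. It has three properties.

- Its complete paths are exactly those that read $h(w)\#$ and write $h(w')\#$, with $w\xrightarrow{\delta}w'$.
- Successive reads have different letters, and every cycle contains a read.
- The letter $\#$ occurs only in the last two instructions.

**The plant.** The inputs are $\mathsf{quit}$ and the coloured letters $a^\kappa$, where $a\in\Gamma\cup\{\circ,\#\}$ and $\kappa\in\{0,1\}$. Write $\bar\kappa=1-\kappa$.

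There is a state of each colour for every control state and every instruction occurrence. There are three further states, $\mathsf{armed}$, $\mathsf{good}$ and $\mathsf{bad}$. The initial state is $q_0$ with colour $0$, and $u^\circ=\#^0$.

Each state of colour $\kappa$ has a *request*. It is $a^{\bar\kappa}$ at an instruction $!a$, and $\circ^{\bar\kappa}$ at reads and control states. From a state of colour $\kappa$, the input $\mathsf{quit}$ leads only to $\mathsf{good}$. The other inputs allow the following moves.

1. From a control state, move to a first instruction of any outgoing rule, keeping the colour.
2. At an instruction, *stay*, provided the input is not the request.
3. At $!a$, *advance* under any input. At $?a$, advance under $a^\kappa$ or under the request. To advance is to move to a next instruction of the same colour or, from the final $!\#$, to the target control state with colour $\bar\kappa$.
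4. Under $\#^\kappa$, move to $\mathsf{armed}$.

From $\mathsf{armed}$, the input $\mathsf{quit}$ leads to $\mathsf{bad}$, and every other input leads to $\mathsf{good}$. The states $\mathsf{good}$ and $\mathsf{bad}$ are absorbing.

The two copies of $q_f$ have priority $3$. The other control states and $\mathsf{good}$ have priority $2$. All remaining states have priority $1$.

*Phase* $i$ begins at the $(i+1)$-st visit to a control state and has colour $\kappa_i=i\bmod2$.

**Every network admits a controller.** Send $\circ^1$ for $N^{\rm ca}_{\max}+1$ steps and then $\mathsf{quit}$ forever. Only the initial input can arm the plant, so the plant can be in $\mathsf{armed}$ only up to time $N^{\rm ca}_{\max}$. This is before $\mathsf{quit}$ is sent. Hence $\mathsf{good}$ is reached.

We now show that a universal controller exists if and only if there is no recurrent run.

**A recurrent run excludes universal controllers.** Fix such a run and a controller $C$. Consider first the delay-free network. In phase $i$, let the environment follow the program path for $w_i'\xrightarrow{\delta_i}w_{i+1}$. At each instruction it stays until the input is the request, and then advances.

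If $C$ never sends $\mathsf{quit}$, the plant either stays at one instruction forever or visits $q_f$ infinitely often. Both violate the specification.

Suppose instead that $C$ first sends $\mathsf{quit}$ at time $t^*$, during phase $i^*$. We produce the same states up to time $t^*$ with a different pointer $p'$.

Call the packet sent when the plant advances from a write a *witness*. The witnesses of phase $i-1$ spell $h(w_i)\#$ in colour $\kappa_i$. For $i=0$, use packet $-1$ as the only witness. Since $h(w_i')\#\sqsubseteq h(w_i)\#$, for each $i\le i^*$ we can assign to the reads of phase $i$ an increasing sequence of witnesses from phase $i-1$ that carry the letters read.

For $t<t^*$, let $p'(t)$ be the witness assigned to the latest read from which the plant advanced at a time at most $t$. If there is no such read, put $p'(t):=-1$. Then $p'$ is nondecreasing and $p'(t)<t$.

All moves before $t^*$ remain legal under $p'$. Moves from control states and advances from writes accept every letter. An advance from $?a$ in phase $i$ receives $a^{\kappa_i}$. For a stay, the input must differ from the request, which has colour $\bar\kappa_i$. The input has colour $\kappa_i$, except before the first read of a phase $i\geq1$ is completed, when it is $\#^{\bar\kappa_i}$. That letter is requested only by the last instruction, which comes after a read. So stays are legal too.

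The controller sees the same states, and so sends the same packets up to time $t^*$. Let $p'(t^*)$ be the witness assigned to the read $?\#$ of phase $i^*$. This keeps $p'$ nondecreasing and applies $\#^{\kappa_{i^*}}$, so the plant may move to $\mathsf{armed}$.

Put $p'(t):=t-1$ for $t>t^*$. Then $\mathsf{quit}$ is applied at $\mathsf{armed}$, and the plant reaches $\mathsf{bad}$. Since $t-p'(t)$ is nonnegative and bounded, $p'$ satisfies (3.1) for $L=0$ and some $J$. Thus $C$ is not universal.

**Without a recurrent run, there is a universal controller.** Let $s_i$ be the word sent during phase $i$. Let $s_{-1}:=\#^0$ represent the packets of negative index.

In phase $i$, the controller records the word $\alpha$ of the reads completed so far in that phase. While $\alpha\sqsubseteq s_{i-1}$, ignoring colours, it sends the request of the current state. As soon as this test fails, it sends $\mathsf{quit}$ forever. If the plant enters $\mathsf{armed}$ before that, it sends $\circ^0$ forever.

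Fix any network and any closed-loop trajectory. Until the controller quits, $s_i$ has colour $\bar\kappa_i$. Its letters $\#$ form a final block, sent at the last instruction.

We claim that, until the controller quits, every packet applied in phase $i$ belongs to $s_i$, to $s_{i-1}$, or to the final block of $s_{i-2}$. This is clear for $i=0$. Suppose it holds for $i$. The final block of $s_{i-2}$ carries $\#^{\bar\kappa_i}$, which completes no read in phase $i$. Therefore:

$(*)$ Every read $?a$ of phase $i$ is completed by a packet of $s_{i-1}$ carrying $a$, or by a packet of $s_i$.

For $a=\#$, this places the pointer in or beyond the final block of $s_{i-1}$. The claim follows for $i+1$.

*Case 1: the controller quits in phase $i$.* Suppose all completed reads of this phase used packets of $s_{i-1}$. Their indices would be strictly increasing, because successive reads have different letters. This would give $\alpha\sqsubseteq s_{i-1}$, contrary to the failed test. By $(*)$, the pointer has therefore already entered $s_i$.

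The test fails immediately after a read, so no $\#$ has been sent in phase $i$. Hence no $\#$ is ever applied again, and $\mathsf{armed}$ is never entered. Eventually $\mathsf{quit}$ is applied and the plant reaches $\mathsf{good}$.

*Case 2: the controller never quits.* If the plant enters $\mathsf{armed}$, it reaches $\mathsf{good}$. Otherwise it leaves every instruction, because the request is sent repeatedly and is eventually applied. Every phase is finite, because each program cycle contains a read and $|\alpha|\le|s_{i-1}|$.

So there are infinitely many phases. Phase $i$ reads some $h(w_i')\#$ and writes some $h(w_{i+1})\#$, with $w_i'\xrightarrow{\delta_i}w_{i+1}$. The test gives $h(w_i')\#\sqsubseteq s_{i-1}$.

The letters of $\Gamma$ in $s_{i-1}$ form constant blocks, one for each letter of $w_i$, and these blocks contain no $\circ$. In $h(w_i')$, successive letters of $\Gamma$ are separated by $\circ$. They must therefore be embedded in different blocks, which gives $w_i'\sqsubseteq w_i$.

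The phases thus form a run of the lossy channel system. By assumption it visits $q_f$ only finitely often, so the largest recurrent priority is $2$.

In both cases the specification holds, and the controller is universal. The plant is computable from the lossy channel system, so the theorem follows from [AJ96]. ∎
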